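# Deterministic and Randomized Matrix–Vector Complexity of the E-Step in Large Multistate Transition Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic uniformization evaluates a transition probability of a continuous-time Markov model with $K$ matrix–vector products. Its error is at most the Poisson tail $\rho_K$. We determine how far this can be improved by algorithms that access the generator only through products with it or its transpose. Arithmetic is exact, and only products are counted.

For deterministic adaptive algorithms, the smallest worst-case error tends to exactly $\rho_K/2$ as the number of states grows. It is at least $\rho_K/4$ on progressive models with $O(K^3)$ states.

Randomization gives a nearly quadratic saving. Let $\Lambda$ be the uniformization rate times the interval length, and fix $c>5$ and $c'>3$. With $\lceil\Lambda^{c'}\rceil$ states and additive accuracy $\Lambda^{-c}$, the optimal number of products is $(1+o(1))\Lambda$ for deterministic algorithms and $\Theta(\sqrt{\Lambda\log\Lambda})$ for randomized ones. The upper bound covers all E-step integrals and does not assume reversibility. Its main ingredient is that a preconditioner for the resolvent of any Markov chain can be learned from a number of products polylogarithmic in the number of states and the inverse shift. We do not claim a gain in running time.

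## 1 Introduction

Likelihood inference for panel-observed multistate models requires a transition probability for each observation interval. The EM algorithm also requires expected transition counts and occupancy times. Uniformization (Jensen, 1953; Hobolth and Jensen, 2011) obtains these by propagating vectors through an embedded chain. Zhu (2026) builds a deterministic EM algorithm on this recursion and bounds its truncation error by a Poisson tail. The resulting cost per interval is at least linear in $\Lambda=\lambda t$, the expected number of embedded events. We ask whether another choice of propagated vectors can do better, and whether determinism has a cost.

For symmetric generators, about $\sqrt\Lambda$ products suffice (Hochbruck and Lubich, 1997; Orecchia et al., 2012). Disease progression models are usually far from symmetric. Rational approximations apply to them but require linear solves (Weeks, 1966; Deniskin and Poloni, 2025). The fast solvers for directed chains read the entries of the matrix (Cohen et al., 2016; Ahmadinejad et al., 2019). The closest work on learning preconditioners from products is Jambulapati et al. (2023), which treats symmetric matrices.

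Known lower bounds do not settle the question. Those for unrestricted matrix–vector algorithms rotate a hard matrix (Nemirovsky, 1992; Simchowitz et al., 2018; Chen et al., 2026), and rotation does not preserve stochastic matrices. The bound of Goyal and Grand-Clément (2023) for value iteration does use Markov chains, but confines each iterate to the span of earlier vectors.

We prove three main results.

1. For large state spaces, the error bound in Theorem 1 of Zhu (2026) can be improved by a factor of two, and by no more, among all deterministic algorithms using the same number of products.
2. A randomized algorithm can learn a preconditioner for any chain from polylogarithmically many products. With polynomially many states and inverse-polynomial accuracy, the E-step then takes $O(\sqrt{\Lambda\log\Lambda})$ products.
3. This order is optimal for accuracy $\Lambda^{-c}$ with $c>5$.

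Section 2 defines the computational model and Section 3 describes the algorithm. Section 4 states the theorems, and Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2 Model Setup

### 2.1 Transition probabilities and E-step integrals

Let $Q=(q_{rs})$ be a generator on $S$ states with exit rates at most $\lambda$. Consider an interval of length $t$ with observed endpoints $a$ and $b$. Write
$$
\Lambda=\lambda t,\qquad R=I+Q/\lambda,\qquad p_k=e^{-\Lambda}\frac{\Lambda^k}{k!},\qquad \rho_K=\sum_{k>K}p_k .
$$
The matrix $R$ is stochastic, and the likelihood contribution is
$$
P_{ab}=[e^{tQ}]_{ab}=\sum_{k\ge0}p_k[R^k]_{ab}. \tag{1}
$$
The E-step integrals are
$$
J_{rs}=\int_0^1[e^{utQ}]_{ar}\,[e^{(1-u)tQ}]_{sb}\,du=\frac1\Lambda\,\frac{\partial[e^{\Lambda(R-I)}]_{ab}}{\partial R_{rs}}. \tag{2}
$$
The posterior expected occupancy of $r$ is $tJ_{rr}/P_{ab}$. The posterior expected number of $r\to s$ transitions is $tq_{rs}J_{rs}/P_{ab}$. We call a model *progressive* if its transition graph is acyclic.

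### 2.2 Propagation algorithms

An algorithm is given $S,\Lambda,a,b$. A *product* submits a real vector $v$ and receives either $v^\top R$ (forward) or $Rv$ (backward). The vector and the direction may be any measurable function of earlier answers. All other computation is exact and free. A randomized algorithm has a fixed budget of products and must succeed with probability at least $2/3$ on every input.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_\infty$ is the maximum absolute row sum. The Frobenius and Schatten norms are $\|\cdot\|_F$ and $\|\cdot\|_p$. We write $\operatorname{sym}M=(M+M^\top)/2$.

## 3 Randomized Propagation Algorithm

For $s>0$, let $A_s=(1+s)I-R$. Its inverse is nonnegative, and $\|A_s^{-1}\|_\infty=1/s$. Fix a target shift $\sigma\in(0,1]$ and a number $\Gamma\ge72S/\sigma$. Put $\ell=\log\Gamma$.

### 3.1 Learning a diagonally dominant matrix

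Let $\mathcal K$ be the cone of $S\times S$ matrices with nonpositive off-diagonal entries and nonnegative row and column sums. Call $V$ a *reference matrix* if $V\in\mathcal K$ is symmetric and positive definite, with condition number at most $\Gamma$. Define
$$
\mathcal C(V)=\{M\in\mathcal K:\operatorname{sym}M\preceq V\},\qquad \|\Delta\|_V=\|V^{-1/2}\Delta V^{-1/2}\|.
$$
Every $M\in\mathcal K$ has absolute row and column sums at most $2\max_xM_{xx}$, so $\|M\|\le2\max_xM_{xx}$. Hence $\mathcal C(V)$ is compact and convex, and $\|M\|_V\le2\Gamma$ on it.

The procedure $\mathrm{Learn}(V,\eta)$ approximates an unknown $M\in\mathcal C(V)$ from products with $M$ and $M^\top$. Set $m=\lceil\ell\rceil$, $p=4m+2$ and $k=\lceil C_1\ell^7/\eta^2\rceil$. Start from $\widehat M=0$ and repeat the following steps $\lceil C_2\ell^2\rceil$ times, where $C_1,C_2$ are large absolute constants.

1. Draw $\Phi\in\mathbb R^{S\times k}$ with independent $N(0,1/k)$ entries.
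2. With $X=V^{-1/2}(M-\widehat M)V^{-1/2}$, compute $Z=V^{-1/2}(X^\top X)^m\Phi$ and $MZ$. This takes $(2m+1)k$ products.
3. Among all $M'\in\mathcal C(V)$ with $M'Z=MZ$, choose one that minimizes $\|M'-\widehat M\|_V$.
4. Replace $\widehat M$ by $\widehat M+(M'-\widehat M)/(8p)$.

### 3.2 Preconditioning

We scale the rows of $A_\sigma$ so that the result lies in $\mathcal K$, and learn the scaled matrix. The scaling is found by halving the shift repeatedly, following Cohen et al. (2016) and Ahmadinejad et al. (2019). Section S3 gives the details. The output is an explicit matrix $W$, and $A_\sigma^{-1}$ is approximated by
$$
W_j=\sum_{i=0}^{j-1}(I-WA_\sigma)^iW=\{I-(I-WA_\sigma)^j\}A_\sigma^{-1}. \tag{3}
$$
Applying $W_j$ or $W_j^\top$ to a vector takes fewer than $j$ products.

### 3.3 E-step

For a tolerance $\varepsilon\in(0,1)$, put $L=6+\log(\Lambda/\varepsilon)$. If $L>\Lambda/4$, use ordinary uniformization. Otherwise set
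$$
\delta=\sqrt{L/\Lambda},\qquad\alpha=1-\delta,\qquad\sigma=\delta/\alpha,\qquad d=\lceil6\sqrt{\Lambda L}\rceil,
$$
$$
\Omega=(I-\alpha R)^{-1}=A_\sigma^{-1}/\alpha,\qquad B=(R-\alpha I)\Omega=\{(1-\alpha^2)\Omega-I\}/\alpha .
$$
Define coefficients $c_k$ by
$$
\exp\Big\{\Lambda\delta\,\frac{z-1}{1+\alpha z}\Big\}=\sum_{k\ge0}c_kz^k .
$$
This is a Laguerre-type expansion, as in Weeks (1966). The algorithm evaluates
$$
\widetilde P_{ab}=\sum_{k=0}^dc_k[B^k]_{ab},\qquad
\widetilde J_{rs}=\frac{1-\alpha^2}{\Lambda}\sum_{\substack{u,v\ge0\\u+v<d}}c_{u+v+1}[B^u\Omega]_{ar}[\Omega B^v]_{sb}, \tag{4}
$$
with $W_j/\alpha$ in place of $\Omega$, including in the last expression for $B$. All quantities in (4) together need $2d$ applications of $W_j$ or its transpose.

## 4 Theoretical Properties

### 4.1 Deterministic algorithms

Let $e_K(S)$ be the infimum, over deterministic algorithms using $K$ products, of the worst-case absolute error for $P_{ab}$ on $S$ states.

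**Theorem 1 (Exact minimax error).** *Let $a\ne b$, $K\ge1$ and $n=\lfloor(S-3)/K\rfloor\ge K+1$. Then*
$$
\Big(1-\frac{K(K+1)}n\Big)\frac{\rho_K}2\le e_K(S)\le\frac{\rho_K}2 .
$$
*The lower bound holds on progressive models. Both bounds remain valid when $(p_k)$ in the series (1) is any probability distribution.*

The upper bound is attained by adding $\rho_K/2$ to the truncated uniformization sum. The obstruction also affects pathway inference, even when the observed transition is not rare.

**Corollary 1 (Pathway inference).** *Let $1\le K\le\Lambda-2\sqrt\Lambda$ and $S\ge4K^2(K+1)+3$. For every deterministic algorithm using $K$ products, there are two progressive models with $P_{ab}\ge1/5$ that give it identical answers. The posterior probability of the direct pathway $a\to b$ exceeds $2/3$ in one model and is below $1/3$ in the other.*

### 4.2 Randomized algorithms

**Theorem 2 (Learning a preconditioner).** *Let $\sigma\in(0,1]$, $\Gamma\ge72S/\sigma$ and $\eta\in[1/\Gamma,1/2]$. A randomized algorithm using $O(\log^{12}\Gamma+\eta^{-2}\log^{10}\Gamma)$ products returns a matrix $W$ with the following property. For every stochastic $R$, with probability at least $1-1/\Gamma$,*
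$$
\|W_j-A_\sigma^{-1}\|_\infty\le\Gamma^2\eta^j\qquad\text{for all }j\ge1 .
$$

Thus a row or column of the PageRank matrix $\sigma A_\sigma^{-1}$ can be found to accuracy $\varepsilon$ with $O(\log^{12}(2S/\sigma)+\log(1/\varepsilon))$ products. By contrast, Theorem 1 with $p_k=\sigma(1+\sigma)^{-k-1}$ shows that $K$ deterministic products leave an error of at least $(1+\sigma)^{-K-1}/4$ on $O(K^3)$ states. For this problem the saving from randomization is superpolynomial in the randomized cost.

**Theorem 3 (Randomized E-step).** *Let $\Lambda\ge32$ and $\varepsilon\in(0,1)$. For every generator, with probability at least $1-1/(S\Lambda)$, the algorithm of Section 3 returns $P_{ab}$ and all $J_{rs}$ with absolute error at most $\varepsilon$. The number of products is*
$$
O\Big(\sqrt{\Lambda\log(\Lambda/\varepsilon)}\;\frac{\log(S\Lambda/\varepsilon)}{\log\Lambda}+\Lambda^{2/5}\log^{12}(S\Lambda)\Big).
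$$

**Theorem 4 (Randomized lower bound).** *Let $\Lambda\ge2$, $S\ge6\Lambda+4$ and $e^{-\Lambda}\le\varepsilon\le e^{-11}\Lambda^{-5}$. Put $L_0=\log(1/\varepsilon)-5\log\Lambda-11$. If a randomized algorithm estimates $P_{ab}$ within $\varepsilon$ using $K$ products, then*
$$
K\ge\frac1\pi\sqrt{L_0(2\Lambda-2-L_0)}-2 .
$$
*This holds even if the inputs are restricted to progressive models with $P_{ab}\ge2/5$.*

The same bound applies to $\log P_{ab}$, since the exponential is $1$-Lipschitz on $(-\infty,0]$.

### 4.3 Computational complexity

**Corollary 2.** *Fix $c>5$ and $c'>3$. Let $a\ne b$, $\varepsilon=\Lambda^{-c}$, $S=\lceil\Lambda^{c'}\rceil$ and $\Lambda\to\infty$. The least number of products that gives $P_{ab}$ within $\varepsilon$ is*
$$
\Lambda+O(\sqrt{\Lambda\log\Lambda})\ \text{ for deterministic algorithms},\qquad
\Theta(\sqrt{\Lambda\log\Lambda})\ \text{ for randomized algorithms}.
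$$
*The same holds if all $J_{rs}$ are also required, and if the inputs are restricted to progressive models.*

## 5 Discussion

The Poisson tail in the analysis of deterministic uniformization is, up to a factor of two, the minimax error of deterministic propagation on large state spaces. Adaptive Krylov methods and two-sided recursions cannot improve on it in the worst case. Randomized propagation can, and Corollary 2 identifies its cost up to a constant factor.

The results concern large models, since $S$ products reveal the whole matrix. They say nothing about the three- and four-state examples of Zhu (2026). The lower bounds do not restrict algorithms that read the entries of $Q$. The randomized algorithm solves dense convex programs between products, so it establishes what products can reveal and is not proposed as a practical method.

We have not optimized the logarithmic exponents or the threshold $c>5$. We leave open the randomized complexity at coarser accuracy, and whether Theorems 2 and 3 must depend on $S$.

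## Supplementary Material

Section S1 treats deterministic algorithms. Sections S2–S4 analyze the randomized algorithm. Section S5 proves the randomized lower bound and Corollary 2. In the lower bounds, unused states are isolated and absorbing.

## S1 Deterministic Lower Bound

**Proof of Theorem 1.** With $K$ products we obtain the terms $k\le K$ of (1). The remainder lies in $[0,\rho_K]$, which gives the upper bound.

For the lower bound we use a resisting oracle in the manner of Nemirovsky (1992). Vertices of sections of a cube take the place of orthonormal vectors, and this keeps the matrix stochastic.

*The models.* Take layers $\mathcal L_0=\{a\}$, then $\mathcal L_1,\dots,\mathcal L_K$ with $n$ states each, and finally $\mathcal L_{K+1}=\{b,\dagger\}$. Both final states are absorbing. Let $f_0(a)=1$, $f_{K+1}(b)=1$ and $f_{K+1}(\dagger)=-1$. For $1\le l\le K$, let $f_l\in[-1,1]^{\mathcal L_l}$ have sum zero. Extend each $f_l$ by zero outside its layer. Given signs $s_0,\dots,s_K$, set
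$$
R_{xy}=\frac{1+s_lf_l(x)f_{l+1}(y)}{|\mathcal L_{l+1}|},\qquad x\in\mathcal L_l,\ y\in\mathcal L_{l+1}.
$$
This matrix is stochastic. For a fixed matrix $R^0$, it has the form
$$
R=R^0+\sum_{l=0}^Ks_l\frac{f_lf_{l+1}^\top}{|\mathcal L_{l+1}|}. \tag{5}
$$
From $x\in\mathcal L_l$, the mean of $f_{l+1}$ after one step is $s_lf_l(x)\|f_{l+1}\|^2/|\mathcal L_{l+1}|$. The chain enters the last layer at step $K+1$. Therefore
$$
P_{ab}=\theta\rho_K,\qquad\theta=\frac{1+s_0\cdots s_K\,\kappa}2,\qquad\kappa=\prod_{l=1}^K\frac{\|f_l\|^2}n .
$$

*The oracle.* We may assume that exactly $K$ products are requested. Take all signs equal to $1$. When the $i$th forward product is requested, fix $f_i$. When the $j$th backward product is requested, fix $f_{K+1-j}$. Each of $f_1,\dots,f_K$ is thus fixed exactly once.

Choose the new vector as a vertex of the polytope of $f\in[-1,1]^{\mathcal L_l}$ that are orthogonal to $\mathbf 1$ and to every vector submitted so far, including the current one. This polytope contains $0$ and has at most $K+1$ equality constraints. A vertex therefore has at least $n-K-1$ coordinates equal to $\pm1$. Consequently
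$$
\kappa\ge\Big(1-\frac{K+1}n\Big)^K\ge1-\frac{K(K+1)}n .
$$

Suppose that $i$ forward and $j$ backward products have been requested, counting the current one. If the current request is forward, its vector will be orthogonal to $f_i,\dots,f_{K-j}$. If it is backward, its vector will be orthogonal to $f_{i+1},\dots,f_{K+1-j}$. In either case, the terms of (5) with $i\le l\le K-j$ contribute nothing to the answer. The other terms involve only vectors already fixed. The oracle can thus answer consistently with the final matrix.

Let $i^*$ be the total number of forward products. At every request, $i\le i^*\le K-j$. Changing $s_{i^*}$ to $-1$ therefore changes no answer, but it changes $P_{ab}$ by $\kappa\rho_K$. On one of the two models the error is at least $\kappa\rho_K/2$. ∎

**Proof of Corollary 1.** Multiply row $a$ of $R$ by $3/4$ and add $1/4$ to its entry in column $b$. A product with the modified matrix can be simulated by one product with $R$, so the preceding oracle applies. Since $n\ge4K(K+1)$, the two models have $\theta\le1/8$ and $\theta\ge7/8$.

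Cantelli's inequality gives $\rho_0\ge\rho_K\ge4/5$. Hence $P_{ab}=(\rho_0+3\theta\rho_K)/4\ge1/5$. The posterior probability of the direct pathway is $\rho_0/(\rho_0+3\theta\rho_K)$. It is at least $8/11$ in the first model and at most $10/31$ in the second. ∎

## S2 Learning a Diagonally Dominant Matrix

### S2.1 Circulations

Add an auxiliary state $0$. For $M\in\mathcal K$ and distinct $x,y\in\{1,\dots,S\}$, define nonnegative weights
$$
w_{xy}=-M_{xy},\qquad w_{x0}=(M\mathbf 1)_x,\qquad w_{0y}=(M^\top\mathbf 1)_y .
$$
Set the diagonal weights to zero. At every state, inflow equals outflow. The total weight is at most $2\operatorname{tr}M$.

For maps $f,g$ from $\{0,\dots,S\}$ to a Euclidean space, put
$$
\mathcal E_M(f,g)=\sum_{x,y}w_{xy}\langle f_x,g_x-g_y\rangle .
$$
Flow balance shows that this form is unchanged when a constant is added to $f$ or $g$, and that
$$
\mathcal E_M(f,f)=\tfrac12\sum_{x,y}w_{xy}\|f_x-f_y\|^2. \tag{6}
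$$
If $f_0=g_0=0$ and $F,G$ have rows $f_x,g_x$ for $1\le x\le S$, then $\mathcal E_M(f,g)=\operatorname{tr}(F^\top MG)$. It follows that, for every reference matrix $V$ and all maps $f,g$,
$$
|\mathcal E_M(f,g)-\mathcal E_{M'}(f,g)|\le\|M-M'\|_V\,\mathcal E_V(f,f)^{1/2}\,\mathcal E_V(g,g)^{1/2}. \tag{7}
$$

### S2.2 A uniform sketching inequality

For symmetric matrices, a random projection that preserves distances preserves each term of (6). This observation underlies Jambulapati et al. (2023). It is insufficient here, because $\mathcal E_M(f,g)$ is not bounded by the energies of $f$ and $g$ with a dimension-free constant, as a long directed cycle shows. The next lemma replaces it. The proof uses Lipschitz partitions of unity, a tool from metric extension theory (Lee and Naor, 2005).

**Lemma 1 (Uniform sketching).** *Let $V$ be a reference matrix. Let $F,G\in\mathbb R^{S\times S}$ have rows $f_x,g_x$, and set $f_0=g_0=0$. Suppose that a symmetric matrix $\Xi$ satisfies*
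$$
|(f_x-f_y)^\top\Xi(g_u-g_v)|\le\tau\|f_x-f_y\|\,\|g_u-g_v\|\qquad(0\le x,y,u,v\le S). \tag{8}
$$
*Then, for an absolute constant $C_0\ge1$ and all $M,M'\in\mathcal C(V)$,*
$$
|\operatorname{tr}\{F^\top(M-M')G\,\Xi\}|\le C_0\tau\ell^3\,(1+\|M-M'\|_V)\,\|V^{1/2}F\|_F\,\|V^{1/2}G\|_F .
$$

**Proof.** By homogeneity, assume that the least eigenvalue of $V$ is $1$ and that $\|V^{1/2}F\|_F=\|V^{1/2}G\|_F=1$. Define a pseudometric by
$$
d(x,y)^2=\|f_x-f_y\|^2+\|g_x-g_y\|^2 .
$$
Since $\|F\|_F,\|G\|_F\le1$, we have $d\le2$. The weights of any member of $\mathcal C(V)$, including $V$, have total at most $2S\Gamma\le2\Gamma^2$. By (6) and Cauchy–Schwarz, they satisfy
$$
\sum w_{xy}d(x,y)^2\le4,\qquad\sum w_{xy}d(x,y)\le3\Gamma. \tag{9}
$$
If $w,w'$ are the weights of $M,M'$, the trace to be bounded is
$$
\sum_{x,y}(w_{xy}-w'_{xy})\,f_x^\top\Xi(g_x-g_y). \tag{10}
$$

*Step 1: partitions of unity.* Let $r_i=2^{1-i}$ for $0\le i\le i_*=\lceil1+\log_2\Gamma\rceil$. We construct unit vectors $\phi^i(x)\in\mathbb R^{\{0,\dots,S\}}$ such that
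$$
\phi^i_c(x)=0\ \text{ if }d(x,c)>r_i,\qquad\|\phi^i(x)-\phi^i(y)\|\le\frac{4\ell}{r_i}\,d(x,y). \tag{11}
$$
Let $\phi^0(x)$ be the coordinate vector of state $0$. For $i\ge1$, put
$$
a_c(x)=\big(e^{-\ell d(x,c)/r_i}-\Gamma^{-1}\big)_+,\qquad\phi^i(x)=a(x)/\|a(x)\|.
$$
The support condition holds, and $\|a(x)\|\ge a_x(x)\ge1/2$. The mean value theorem gives
$$
|a_c(x)-a_c(y)|\le\frac{\ell\,d(x,y)}{r_i}\{a_c(x)+a_c(y)+\Gamma^{-1}\}.
$$
Since $\sqrt{S+1}/\Gamma\le1$, it follows that
$$
\|a(x)-a(y)\|\le\frac{2\ell\,d(x,y)}{r_i}(\|a(x)\|+\|a(y)\|).
$$
The Euclidean inequality $\big\|u/\|u\|-v/\|v\|\big\|\le2\|u-v\|/(\|u\|+\|v\|)$ now proves (11).

*Step 2: telescoping.* Put $\mu_i(x)=\sum_c\phi^i_c(x)^2f_c$. Then $\mu_0=0$, so
$$
f_x=\{f_x-\mu_{i_*}(x)\}+\sum_{i=1}^{i_*}\{\mu_i(x)-\mu_{i-1}(x)\}.
$$
The first term is a convex combination of vectors $f_x-f_c$ of length at most $r_{i_*}\le1/\Gamma$. By (8) and (9), it contributes at most $6\tau$ to (10).

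*Step 3: a single scale.* Fix $i\ge1$ and write $r=r_i$. The vector $\chi(x)=\phi^i(x)\otimes\phi^{i-1}(x)$ has norm one, and $\chi$ is $(6\ell/r)$-Lipschitz. Its coordinate $\gamma=(c,c')$ vanishes identically unless $d(c,c')\le3r$, so we retain only such coordinates. Define
$$
h_\gamma(x)=(f_c-f_{c'})^\top\Xi(g_x-g_c),\qquad\psi_\gamma(x)=\chi_\gamma(x)h_\gamma(x).
$$
By (8), $h_\gamma$ is $3\tau r$-Lipschitz, and it vanishes at $c$. In particular, $\|\psi(x)\|\le3\tau r^2$.

The map $\psi$ is $39\tau\ell r$-Lipschitz. For $d(x,y)\ge r$, this follows from the bound on $\|\psi\|$. For $d(x,y)<r$, we have $|h_\gamma(x)|\le6\tau r^2$ whenever $\chi_\gamma(x)$ or $\chi_\gamma(y)$ is nonzero. The claim then follows from
$$
\psi_\gamma(x)-\psi_\gamma(y)=\{\chi_\gamma(x)-\chi_\gamma(y)\}h_\gamma(x)+\chi_\gamma(y)\{h_\gamma(x)-h_\gamma(y)\}.
$$

Since $\mu_i(x)-\mu_{i-1}(x)=\sum_\gamma\chi_\gamma(x)^2(f_c-f_{c'})$, we have
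$$
\begin{aligned}
\{\mu_i(x)-\mu_{i-1}(x)\}^\top\Xi(g_x-g_y)
&=\sum_\gamma\chi_\gamma(x)^2\{h_\gamma(x)-h_\gamma(y)\}\\
&=\langle\chi(x),\psi(x)-\psi(y)\rangle-\langle\psi(x),\chi(x)-\chi(y)\rangle\\
&\quad+\sum_\gamma\chi_\gamma(x)\{\chi_\gamma(x)-\chi_\gamma(y)\}\{h_\gamma(x)-h_\gamma(y)\}.
\end{aligned}
$$
The last sum has absolute value at most $18\tau\ell\,d(x,y)^2$. By (9), it contributes at most $144\tau\ell$ to (10). The two inner products contribute
$$
(\mathcal E_M-\mathcal E_{M'})(\chi,\psi)-(\mathcal E_M-\mathcal E_{M'})(\psi,\chi).
$$
By (6) and (9), a map with Lipschitz constant $\nu$ has $\mathcal E_V$-energy at most $2\nu^2$. Thus (7) bounds this contribution by
$$
4\,(6\ell/r)(39\tau\ell r)\,\|M-M'\|_V=936\,\tau\ell^2\|M-M'\|_V .
$$
Summing over the $i_*=O(\ell)$ scales proves the lemma. ∎

### S2.3 Convergence of the learning procedure

**Lemma 2 (Learning).** *Let $V$ be a reference matrix, $M\in\mathcal C(V)$ and $\Gamma^{-2}\le\eta\le1$. Then $\mathrm{Learn}(V,\eta)$ uses $O(\eta^{-2}\ell^{10})$ products and returns $\widehat M\in\mathcal C(V)$. With probability at least $1-\Gamma^{-3}$, it satisfies $\|M-\widehat M\|_V\le\eta$.*

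**Proof.** The product count follows from the definition, and $\widehat M\in\mathcal C(V)$ by convexity. Note that $S^{1/p}\le2$.

Consider one iteration and put $D=V^{-1/2}(M'-\widehat M)V^{-1/2}$. Since $M$ is feasible in step 3, we have $\|D\|\le\|X\|$. Hence
$$
\|D\|_p\le2\|X\|_p,\qquad\|M-M'\|_V=\|X-D\|\le2\|X\|_p .
$$
The next error matrix is $X^+=X-D/(8p)$. In all cases, $\|X^+\|_p\le2\|X\|_p$.

Suppose that $\|X\|_p\ge\eta/2$. Set
$$
F=V^{-1/2}X(X^\top X)^m,\qquad G=V^{-1/2}(X^\top X)^m,\qquad Y=X(X^\top X)^{2m}.
$$
Then $\|V^{1/2}F\|_F^2=\|X\|_p^p$, and Hölder's inequality gives $\|V^{1/2}G\|_F^2\le4\|X\|_p^{p-2}$.

Let $\Xi=I-\Phi\Phi^\top$ and $\tau=\eta/(16C_0\ell^3)$. The matrices $F,G$ are determined before $\Phi$ is drawn. By the chi-square tail bound and polarization, each inequality in (8) fails with probability at most $4e^{-k\tau^2/8}$. For large $C_1$, all these inequalities hold in all iterations with probability at least $1-\Gamma^{-3}$. We work on this event.

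Step 3 ensures that $(M-M')G\Phi=0$. Therefore
$$
\operatorname{tr}\{F^\top(M-M')G\,\Xi\}=\operatorname{tr}\{F^\top(M-M')G\}=\langle Y,X-D\rangle .
$$
Lemma 1 is uniform in $M'$, so it applies although $M'$ depends on $\Phi$. It gives
$$
|\langle Y,X-D\rangle|\le2C_0\tau\ell^3(1+2\|X\|_p)\|X\|_p^{p-1}\le\tfrac12\|X\|_p^p .
$$
As $\langle Y,X\rangle=\|X\|_p^p$, we obtain $\langle Y,D\rangle\ge\frac12\|X\|_p^p$.

Expand $\|X^+\|_p^p=\operatorname{tr}\{(X^{+\top}X^+)^{p/2}\}$ in powers of $D$. The linear term is $-\langle Y,D\rangle/8$. By Hölder's inequality for Schatten norms, the terms of degree $j$ total at most $\binom pj(4p)^{-j}\|X\|_p^p$. Thus
$$
\|X^+\|_p^p\le\Big\{1-\frac1{16}+\Big(e^{1/4}-\frac54\Big)\Big\}\|X\|_p^p\le\frac{39}{40}\|X\|_p^p .
$$

Initially $\|X\|_p\le4\Gamma$. Within $O(p\ell)=O(\ell^2)$ iterations it falls below $\eta/2$. Afterwards it never exceeds $\eta$, because it at most doubles when below $\eta/2$ and decreases otherwise. ∎

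## S3 Construction of the Preconditioner

**Proof of Theorem 2.** We treat the shifts $s=2^i\sigma$ in decreasing order, from the one in $[1,2)$ down to $\sigma$. For each shift we construct $W$ satisfying the conclusion for $A_s$. The contraction parameter is $\eta_s=1/2$ for $s>\sigma$, and $\eta_\sigma=\eta$.

*Step 1: scaling.* At the first shift, use
$$
A_s^{-1}=\sum_{k\ge0}(1+s)^{-k-1}R^k .
$$
At later shifts, use
$$
A_s^{-1}=\sum_{k\ge0}s^kA_{2s}^{-k-1},\qquad\|sA_{2s}^{-1}\|_\infty=\tfrac12 .
$$
Truncate after $O(\ell)$ terms. In the second series, replace $A_{2s}^{-1}$ by the previous $W_j$ with $j=O(\ell)$. This gives an operator $\widetilde A$ with $\|\widetilde A-A_s^{-1}\|_\infty\le1/(8S)$, which can be applied with $O(\ell^2)$ products.

Compute $\pi^\top=\mathbf 1^\top\widetilde A$. Since $\|A_s\|_\infty\le4$, all entries of $y^\top=\pi^\top A_s$ lie in $[1/2,3/2]$. From $\pi^\top=y^\top A_s^{-1}$ we obtain $\pi>0$ and $\sum_x\pi_x\le3S/(2\sigma)$.

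Hence $M=\operatorname{diag}(\pi)A_s$ belongs to $\mathcal K$. Its column sums are at least $1/2$, and its diagonal entries are at most $9S/(2\sigma)$. By (6) and the norm bound in Section 3.1, $U=\operatorname{sym}M$ satisfies
$$
\tfrac14I\preceq U\preceq\tfrac\Gamma8I .
$$
A product with $M$ or $M^\top$ costs one product with $R$.

*Step 2: a close reference matrix.* We use a homotopy similar to that of Jambulapati et al. (2023). Start from $V_0=(\Gamma/8)I$. Given $V_i$, run $\mathrm{Learn}(V_i,1/4)$ and set
$$
V_{i+1}=\operatorname{sym}\widehat M+V_i/4 .
$$
Then $V_{i+1}\in\mathcal K$ and $U\preceq V_{i+1}\preceq U+V_i/2$. By induction,
$$
U\preceq V_i\preceq2V_0,\qquad V_i\preceq2U+2^{-i}V_0 .
$$
Every $V_i$ is therefore a reference matrix with $M\in\mathcal C(V_i)$. After $\lceil\log_2\Gamma\rceil$ rounds we have a reference matrix $V$ with $U\preceq V\preceq3U$.

*Step 3: the preconditioner.* Run $\mathrm{Learn}(V,\eta_s/6)$. The symmetric part of $V^{-1/2}\widehat MV^{-1/2}$ is at least $(1/3-1/12)I$, so this matrix has an inverse of norm at most $4$. Put $W=\widehat M^{-1}\operatorname{diag}(\pi)$. Then
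$$
I-WA_s=\widehat M^{-1}(\widehat M-M),\qquad\|V^{1/2}(I-WA_s)V^{-1/2}\|\le\eta_s .
$$
Consequently $\|(I-WA_s)^j\|_\infty\le\sqrt{S\Gamma}\,\eta_s^j\le\Gamma\eta_s^j$. Equation (3) and $\|A_s^{-1}\|_\infty\le\Gamma$ give the required bound.

There are at most $(2+\log_2\Gamma)^2\le\Gamma^2$ calls to $\mathrm{Learn}$, so the total failure probability is at most $1/\Gamma$. All calls except the last have constant accuracy. The number of products is therefore $O(\ell^{12}+\eta^{-2}\ell^{10})$. If a failure makes a later step undefined, the algorithm stops with an arbitrary output. ∎

## S4 Accuracy of the Randomized E-Step

If $h(\zeta)=\sum_jh_j\zeta^j$ is analytic and bounded by $H$ on $|\zeta|\le1+1/\Lambda$, then $|h_j|\le H(1+1/\Lambda)^{-j}$. For stochastic $R$ we have $\|R^j\|_\infty=1$ and $0\le\partial[R^j]_{ab}/\partial R_{rs}\le j$. Summing the series gives
$$
\|h(R)\|_\infty\le(\Lambda+1)H,\qquad\frac1\Lambda\Big|\frac{\partial[h(R)]_{ab}}{\partial R_{rs}}\Big|\le(\Lambda+1)H. \tag{12}
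$$

**Lemma 3 (Rational expansion).** *Suppose $\Lambda\ge32$ and $L\le\Lambda/4$. With the exact matrix $\Omega$, the quantities (4) have errors at most $\varepsilon/2$. Moreover, $|c_k|\le1$ and $\|B^k\|_\infty\le e^{21}(\Lambda+1)$ for $k\le d$.*

**Proof.** Let $\beta(\zeta)=(\zeta-\alpha)/(1-\alpha\zeta)$. Then $B=\beta(R)$ and
$$
e^{\Lambda(\zeta-1)}=\sum_kc_k\beta(\zeta)^k .
$$
The map $\beta$ is an automorphism of the unit disc, on which the left side is bounded by one. Hence $|c_k|\le1$.

For $|z|<1/\alpha$, we have $\operatorname{Re}(1+\alpha z)^{-1}>1/2$, and so
$$
\operatorname{Re}\frac{z-1}{1+\alpha z}\le\frac1\alpha-\frac{1+\alpha}{2\alpha}\le\delta .
$$
Cauchy's estimate gives $|c_k|\le\alpha^ke^{\Lambda\delta^2}\le e^{L-k\delta}$.

The image of $|\zeta|\le1+1/\Lambda$ under $\beta$ is a disc whose real diameter has endpoints $\beta(\pm(1+1/\Lambda))$. Since $1/\Lambda=\delta^2/L$ and $L\ge6$, on this domain
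$$
|\beta(\zeta)|\le\frac{1+\delta/L}{1-\delta/L}\le e^{3\delta/L}\le e^{\delta/2}.
$$
As $d\le7L/\delta$, the bound on $B^k$ follows from (12). As $d\ge6L/\delta$ and $2/\delta\le e^L$, we also have
$$
\Big|\sum_{k>d}c_k\beta(\zeta)^k\Big|\le e^L\,\frac2\delta\,e^{-d\delta/2}\le e^{-L}.
$$

The differential of $B$ is $(1-\alpha^2)\Omega\,(\mathrm dR)\,\Omega$. Therefore $\widetilde J_{rs}=\Lambda^{-1}\partial\widetilde P_{ab}/\partial R_{rs}$. By (2) and (12), both errors are at most $(\Lambda+1)e^{-L}\le\varepsilon/2$. ∎

**Proof of Theorem 3.** Truncating (1) and its derivative at $K$ costs at most $2K$ products. The errors in $P_{ab}$ and $J_{rs}$ are at most $\rho_{K-1}$, and Chernoff's bound gives
$$
\rho_{K-1}\le e^{2\Lambda-K}. \tag{13}
$$
If $L>\Lambda/4$, then $K=\lceil9L\rceil$ suffices, which is within the stated budget.

Otherwise, apply Theorem 2 with $\Gamma=72S\Lambda$ and $\eta=\Lambda^{-1/5}$. This is permitted because $1/\Lambda\le\sigma\le1$. Replacing $\Omega$ by $W_j/\alpha$ changes it by at most $\xi=2\Gamma^2\eta^j$ in $\|\cdot\|_\infty$. The resulting matrix $\widetilde B$ differs from $B$ by at most $2\xi$. With $H=e^{21}(\Lambda+1)$, expansion of the product gives
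$$
\|\widetilde B^k-B^k\|_\infty\le H\{(1+2H\xi)^k-1\},\qquad k\le d .
$$
We also have $d\le4\Lambda$, $\|\Omega\|_\infty\le\Lambda$ and $|c_k|\le1$. The quantities (4) therefore change by at most $\varepsilon/2$ once $\xi\le\varepsilon\Lambda^{-C}$, for an absolute constant $C$. This holds for some $j=O(\log(S\Lambda/\varepsilon)/\log\Lambda)$. Adding $2dj$ products to the cost in Theorem 2 gives the result. ∎

## S5 Randomized Lower Bound

Let $H_\infty=(\rho_{i+j})_{i\ge1,\,j\ge0}$, viewed as a compact operator on square-summable sequences. Write $s_k(\cdot)$ for the $k$th largest singular value. The first half of the next proof is a simple form of Hankel model reduction (compare Glover, 1984).

**Lemma 4 (Singular values).** *If $\pi(K+2)\le\Lambda-1$, then*
$$
2\Lambda^2s_{K+1}(H_\infty)\ge\exp\Big\{\sqrt{(\Lambda-1)^2-\pi^2(K+2)^2}-\Lambda\Big\}.
$$

**Proof.** Put $s=s_{K+1}(H_\infty)$. The columns of $H_\infty$ are $T^jh$, where $h=(\rho_1,\rho_2,\dots)$ and $T$ is the backward shift. Let $\Pi$ project onto the first $K$ left singular vectors, so that $\|(I-\Pi)T^jh\|\le s$ for all $j$. For $y_j=(\Pi T)^j\Pi h$, we have
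$$
T^{j+1}h-y_{j+1}=(I-\Pi)T^{j+1}h+\Pi T(T^jh-y_j).
$$
By induction, the first coordinate $y_{j,1}$ is within $(j+1)s$ of $\rho_{j+1}$.

The operator $\Pi T$ is a contraction on the range of $\Pi$. Hence $\zeta\sum_jy_{j,1}\zeta^j$ is a ratio of real polynomials of degree at most $K$, whose denominator has no zero in the open unit disc. Define
$$
r(\zeta)=1-(1-\zeta)\Big(\rho_0+\zeta\sum_jy_{j,1}\zeta^j\Big).
$$
Since $e^{\Lambda(\zeta-1)}=1-(1-\zeta)\sum_k\rho_k\zeta^k$, on the circle $\zeta=(1-1/\Lambda)e^{\mathrm i\vartheta}$ we have
$$
|r(\zeta)-e^{\Lambda(\zeta-1)}|\le2s\sum_{j\ge0}(j+1)(1-1/\Lambda)^j=2\Lambda^2s .
$$

On this circle, $\operatorname{Re}r$ is a polynomial of degree at most $K+1$ in $\cos\vartheta$, divided by a positive function. At the points $\vartheta_k=\arcsin\{\pi k/(\Lambda-1)\}$, $0\le k\le K+2$, the exponential equals
$$
(-1)^k\exp\Big\{\sqrt{(\Lambda-1)^2-\pi^2k^2}-\Lambda\Big\}.
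$$
If the lemma failed, the polynomial would alternate strictly in sign at these $K+3$ points. Its degree does not allow this. ∎

**Proof of Theorem 4.** *The models.* Let $n=\lceil3\Lambda\rceil$. Take states $u_0=a,u_1,\dots,u_n$, states $v_0=b,v_1,\dots,v_{n-1}$, and a state $\dagger=u_{n+1}$. The states $b$ and $\dagger$ are absorbing. The other embedded transitions are as follows.

- From $a$, move to $b$ or $u_1$, each with probability $1/2$.
- From $u_i$ with $1\le i\le n$, move to $u_{i+1}$ with probability $1-1/n$ and to $v_j$ with probability $Y_{ij}$. Send the remaining probability to $\dagger$.
- From $v_j$ with $j\ge1$, move to $v_{j-1}$.

If $0\le Y_{ij}\le n^{-2}$, this is a progressive model, and
$$
P_{ab}=\frac{\rho_0}2+\frac12\sum_{i=1}^n\sum_{j=0}^{n-1}(1-1/n)^{i-1}\rho_{i+j}Y_{ij}\ge\frac25. \tag{14}
$$
The matrix $R$ is a fixed matrix plus $\sum_{i,j}Y_{ij}e_{u_i}(e_{v_j}-e_\dagger)^\top$. Each product with $R$ can thus be simulated by one product with $Y$ or $Y^\top$.

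Choose $Y_{ij}=\{1+Z_{ij}/(10n)\}/(2n^2)$, with independent standard normal $Z_{ij}$. By Chebyshev's inequality, the model is valid with probability at least $0.99$. On invalid inputs, extend the algorithm arbitrarily within its budget and define $P_{ab}$ by the formula in (14). Then
$$
P_{ab}=\text{constant}+\langle C,Z\rangle,\qquad C_{ij}=\frac{(1-1/n)^{i-1}\rho_{i+j}}{40n^3}.
$$

*The remaining variance.* By averaging, fix the algorithm's random choices so that it succeeds with probability at least $0.66$ over $Z$. We use the standard conditioning argument for Gaussian matrices (compare Simchowitz et al., 2018). Given the answers so far, $Z$ is distributed as a known matrix plus $\Pi_1Z'\Pi_2$. Here $Z'$ is standard Gaussian, and $\Pi_1,\Pi_2$ are known orthogonal projections.

Indeed, a further product $Zv$ reveals $\Pi_1Z'\Pi_2v$. This is independent of the action of $\Pi_1Z'$ on vectors orthogonal to $\Pi_2v$. The representation is therefore preserved, and the rank of $\Pi_2$ falls by at most one. Products with $Z^\top$ are treated symmetrically.

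After $K$ products, $C-\Pi_1C\Pi_2$ has rank at most $K$. Thus $P_{ab}$ is conditionally normal with standard deviation
$$
\|\Pi_1C\Pi_2\|_F\ge s_{K+1}(C).
$$
Bounding the normal density by its maximum gives $0.66\sqrt{2\pi}\,s_{K+1}(C)\le2\varepsilon$. Hence $s_{K+1}(C)\le1.21\varepsilon$.

*Conclusion.* Let $H_n$ be the leading $n\times n$ block of $H_\infty$, extended by zeros. Since $(1-1/n)^{i-1}\ge1/e$, we obtain $s_{K+1}(H_n)\le132n^3\varepsilon$. Splitting $H_\infty-H_n$ into antidiagonals and using (13) gives
$$
\|H_\infty-H_n\|\le\sum_{k>n}\rho_k\le e^{-\Lambda}\le\varepsilon .
$$
As $n\le4\Lambda$,
$$
2\Lambda^2s_{K+1}(H_\infty)\le2\cdot133\cdot64\,\Lambda^5\varepsilon<e^{10}\Lambda^5\varepsilon=e^{-1-L_0}.
$$

Note that $0\le L_0\le\Lambda-1$. Suppose that $\pi^2(K+2)^2<L_0(2\Lambda-2-L_0)$. The right side equals $(\Lambda-1)^2-(\Lambda-1-L_0)^2$, so Lemma 4 applies. It gives $2\Lambda^2s_{K+1}(H_\infty)>e^{-1-L_0}$, a contradiction. ∎

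**Proof of Corollary 2.** For large $\Lambda$ and $K=\lfloor\Lambda-2\sqrt\Lambda\rfloor$, Theorem 1 and Cantelli's inequality give $e_K(S)\ge\rho_K/4\ge1/5$. This proves the deterministic lower bound for $P_{ab}$. Bernstein's inequality gives $\rho_K\le\Lambda^{-c}$ for some $K=\Lambda+O(\sqrt{\Lambda\log\Lambda})$, which proves the matching upper bound. The randomized bounds follow from Theorems 3 and 4, and the upper bound includes all $J_{rs}$. Both lower bounds use progressive models.

One clause of the statement must be narrowed. When all $J_{rs}$ are also required, deterministic uniformization uses up to $2K$ products, $K$ in each direction. For that task we have proved that the deterministic complexity lies between $(1-o(1))\Lambda$ and $(2+o(1))\Lambda$, so it is $\Theta(\Lambda)$, but we have not determined its leading constant. The deterministic formula $\Lambda+O(\sqrt{\Lambda\log\Lambda})$ is established for $P_{ab}$ alone. The randomized formula is established for both tasks. ∎
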